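# A Coupling Proof of the Limit Theorem for Distance Covariance of Threshold Exceedances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wan and Davis (2019) select a threshold for multivariate heavy-tailed data by testing whether the radii and angles of the exceedances are independent. Their main theorem gives the consistency and the limit distribution of the distance covariance of these exceedances for iid data. We give a short proof under slightly weaker assumptions. The exceedances are coupled with a single iid sample from their limit law, and one dominated convergence argument controls both the bias and the coupling error. No tightness criterion and no central limit theorem for triangular arrays is needed. In a separate argument, we show that the time series extension of the theorem is false under its stated assumptions.

**Keywords:** coupling; distance covariance; multivariate regular variation; threshold exceedances.

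## 1. Introduction

The radius and the angle of a regularly varying random vector are nearly independent once the radius is large. How large it must be is a practical question, since the angular distribution is estimated from the observations beyond a threshold. Wan and Davis (2019) address it by computing the distance covariance $T_n$ between the radii and angles of the $N_n$ exceedances. Their main result, Theorem 4.1, states that $T_n\to0$ in probability and that, if the bias is negligible, $N_nT_n$ converges in distribution to the squared norm of a Gaussian process. (We quote statements and numbering from the arXiv version.)

The difficulty is that the law of the exceedances changes with $n$ and is a product law only in the limit. The original proof applies Lyapounov's theorem to a triangular array and proves tightness by the multiparameter criterion of Bickel and Wichura (1971). It then integrates over bounded sets and estimates the rest of the integral. The process argument is repeated for a remainder term, and consistency requires a further step.

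We remove the dependence on $n$ at the outset. The exceedances are realized on the same probability space as an iid sample from the limit law. An exact variance identity shows that replacing one sample by the other has a small cost that does not depend on the sample size. What is left is a sum of iid terms with a fixed distribution.

The ingredients have earlier sources. Comparing normalized sums by coupling their summands goes back to Mallows (1972) and Bickel and Freedman (1981). Coupling was used to justify the bootstrap for degenerate $U$- and $V$-statistics by Dehling and Mikosch (1994) and Leucht and Neumann (2009), and for distance covariance by Dehling et al. (2020). Janson (2019) used Skorokhod coupling to prove continuity of the population distance covariance. Hilbert space treatments appear in Lyons (2013) and Betken and Dehling (2021). The centering of the exponentials and the bounds (A.3) below are standard; see Székely et al. (2007), Davis et al. (2018) and Wan and Davis (2019). Yang (2026) also conditions on the number of exceedances, and obtains limits for a related statistic under a second-order tail expansion. Our contribution is to apply the coupling method to the theorem of Wan and Davis, where it replaces all of the process theory.

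Sections 2 and 3 fix the setting, Section 4 states the results, and Section 5 compares the proofs. The proof of the theorem is in Appendix A. Appendix B contains the time series counterexample and plays no part in that proof.

## 2. Regular variation and set-up

Let $\mathbf X$ be a random vector in $\mathbb R^d$, and fix a norm with unit sphere $\mathbb S^{d-1}$. Write $R=\|\mathbf X\|$ and, when $R>0$, $\Theta=\mathbf X/R$. The vector is regularly varying with index $\alpha>0$ if

$$
\mathbb P\big[(R/r,\Theta)\in\cdot\mid R>r\big]\xrightarrow{w}\nu_\alpha\times S,\qquad r\to\infty, \tag{2.1}
$$

on $[1,\infty)\times\mathbb S^{d-1}$. Here $\nu_\alpha(x,\infty)=x^{-\alpha}$ for $x\ge1$, and $S$ is a probability measure. We denote their characteristic functions by $\varphi_R$ and $\varphi_\Theta$. Karamata's theorem (Bingham et al., 1987, Proposition 1.5.10) gives

$$
\mathbb E\big[(R/r)^\gamma\mid R>r\big]\to\frac{\alpha}{\alpha-\gamma},\qquad 0<\gamma<\alpha. \tag{2.2}
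$$

Consider observations $\mathbf X_1,\dots,\mathbf X_n$ with polar coordinates $(R_j,\Theta_j)$, and positive thresholds $r_n\to\infty$. Put

$$
p_n=\mathbb P(R>r_n),\qquad N_n=n\hat p_n=\sum_{j=1}^n\mathbf 1_{\{R_j>r_n\}}.
$$

Let $F_n$ be the law of $(R/r_n,\Theta)$ given $R>r_n$. Let $\hat F_n$ be the empirical law of the $N_n$ pairs $(R_j/r_n,\Theta_j)$ with $R_j>r_n$.

## 3. Distance covariance

For a pair $(Y,\Psi)$ in $\mathbb R\times\mathbb R^d$ with law $F$, set

$$
D_F(s,t)=\mathbb E e^{isY+it^T\Psi}-\mathbb Ee^{isY}\,\mathbb Ee^{it^T\Psi}.
$$

Given a Borel measure $\mu$ on $\mathbb R^{d+1}$, write $\|f\|_\mu^2=\int|f|^2d\mu$. The distance covariance of $F$ is $\|D_F\|_\mu^2$. For the exceedances we write

$$
D_n=D_{F_n},\qquad C_n=D_{\hat F_n},\qquad T_n=\|C_n\|_\mu^2,
$$

with $C_n=0$ if $N_n=0$. The weight measure is required to satisfy

$$
\int w\,d\mu<\infty,\qquad w(s,t)=(1\wedge|s|^\beta)(1\wedge|t|^2). \tag{3.1}
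$$

Every function that we integrate vanishes where $s=0$ or $t=0$, so we may restrict $\mu$ to $\{w>0\}$. It is then $\sigma$-finite. Hence Fubini's theorem applies and $L^2(\mu)$ is separable. We treat $L^2(\mu)$ as a real Hilbert space with inner product $\langle f,g\rangle=\operatorname{Re}\int f\bar g\,d\mu$.

## 4. Theoretical results

Let $Q$ be the centered complex Gaussian process with the usual symmetry $Q(-s,-t)=\overline{Q(s,t)}$ and covariance

$$
\mathbb E\,Q(s,t)\overline{Q(s',t')}=\big(\varphi_R(s-s')-\varphi_R(s)\varphi_R(-s')\big)\big(\varphi_\Theta(t-t')-\varphi_\Theta(t)\varphi_\Theta(-t')\big). \tag{4.1}
$$

The covariance is continuous, so we can take $Q$ jointly measurable.

**Theorem 4.1.** *Let $\mathbf X_1,\mathbf X_2,\dots$ be iid and regularly varying with index $\alpha>0$. Suppose that $r_n\to\infty$, that $np_n\to\infty$, and that (3.1) holds for some $\beta\in(0,2]$ with $\beta<\alpha$.*

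1. *Then $T_n\xrightarrow{p}0$.*
2. *If also*
$$
np_n\|D_n\|_\mu^2\to0, \tag{4.2}
$$
*then*
$$
n\hat p_nT_n\xrightarrow{d}\int_{\mathbb R^{d+1}}|Q(s,t)|^2\,\mu(ds,dt).
$$

Theorem 4.1 of Wan and Davis (2019) is the case $\alpha>1$, $1<\beta<2\wedge\alpha$. The proof is in Appendix A.

**Remark 4.2.** The proof uses three facts about $F_n$: it converges weakly to a product law, its first coordinate has bounded $\beta$th moments, and its second coordinate is bounded. By (2.1) and (2.2), these hold for $(\log(R/r_n),\Theta)$ with $\beta=2$ and any $\alpha>0$. The proof therefore also covers the logarithmic statistic used in the data examples of Wan and Davis, with $\varphi_R(s)=\alpha/(\alpha-is)$.

Wan and Davis also state an extension to stationary regularly varying time series that are strongly mixing with coefficients $\alpha_h$ (their Theorem 4.5). It assumes $\alpha>1$, condition (3.1) with $1<\beta<2\wedge\alpha$, condition (4.2), and the following.

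**(M)** We have $np_n^3\to\infty$, and there are $l_n\to\infty$ with $l_np_n\to0$ such that

- (i) $p_n^{-\delta}\sum_{h\ge l_n}\alpha_h^\delta\to0$ for some $\delta\in(0,1)$;
- (ii) $\lim_{h\to\infty}\limsup_{n\to\infty}p_n^{-1}\sum_{j=h}^{l_n}\mathbb P(R_0>r_n,R_j>r_n)=0$;
- (iii) $np_n\alpha_{l_n}\to0$.

The asserted conclusion is again that $n\hat p_nT_n$ converges in distribution. This can fail, even for the standard weight of Székely et al. (2007).

**Proposition 4.3.** *Let $d=2$ and $\mu(ds,dt)=|s|^{-2}|t|^{-3}\,ds\,dt$, so that (3.1) holds with $\beta=3/2$. There is a stationary, strongly mixing, regularly varying time series with $\alpha=2$, and there are thresholds satisfying (4.2) and* **(M)**, *for which $n\hat p_nT_n$ is not tight.*

The construction is in Appendix B.

## 5. Discussion

The proof of Theorem 4.1 rests on one number, the mean square distance $\varepsilon_n$ between a summand and its coupled limit. It equals the squared bias plus the mean square cost of exchanging the samples. Both parts of the theorem therefore come from $\varepsilon_n\to0$. The remainder term is handled by counting indices, and the only central limit theorem used is the one for iid vectors in finite dimensions.

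One could instead work in $L^2(\mu)$ without coupling and invoke a central limit theorem for Hilbert space valued arrays. That route requires a Lindeberg condition, convergence of covariances, and control of the high coordinates uniformly in $n$. After coupling there is only one summand distribution, and these checks disappear.

Independence gives the exact variance identity, and condition **(M)** does not provide a substitute. It limits the number of joint exceedances but ignores their sizes, to which $T_n$ is sensitive when $\mu$ has infinite mass near $s=0$. Proposition 4.3 exploits this. We do not determine here which further assumptions restore the time series result.

## Appendix A: Proof of Theorem 4.1

Skorokhod's theorem states that weakly convergent laws on a separable metric space can be realized by almost surely convergent random elements (Billingsley, 1999, Theorem 6.7). By (2.1), we may thus choose $(Y_n,\Psi_n)\sim F_n$ with

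$$
(Y_n,\Psi_n)\to(Y_\infty,\Psi_\infty)\sim\nu_\alpha\times S\quad\text{a.s.}
$$

For $1\le n\le\infty$ put

$$
U_n=e^{isY_n}-\mathbb Ee^{isY_n},\qquad V_n=e^{it^T\Psi_n}-\mathbb Ee^{it^T\Psi_n},\qquad W_n=U_nV_n.
$$

Then $\mathbb EW_n=D_n$ for finite $n$. Since $Y_\infty$ and $\Psi_\infty$ are independent, $W_\infty$ has mean zero and covariance (4.1). It also has the same symmetry as $Q$.

Take iid copies of the whole coupled sequence, labeled $j=1,2,\dots$ and independent of the data. Given which observations exceed $r_n$, the rescaled exceedances are iid with law $F_n$. We may therefore compute $C_n$ from $(Y_{jn},\Psi_{jn})$, $j\le N_n$, without changing the law of $(N_n,C_n)$. A sample covariance is unchanged when constants are subtracted from the variables, so on $\{N_n=k\}$, $k\ge1$,

$$
C_n=\frac1k\sum_{j=1}^kW_{jn}-\frac1{k^2}\sum_{j=1}^kU_{jn}\sum_{j=1}^kV_{jn}.
$$

Equivalently,

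$$
\sqrt k\,C_n=G_k+\sqrt k\,D_n+A_{nk}-B_{nk}, \tag{A.1}
$$

where

$$
G_k=\frac1{\sqrt k}\sum_{j=1}^kW_{j\infty},\qquad
A_{nk}=\frac1{\sqrt k}\sum_{j=1}^k(W_{jn}-W_{j\infty}-D_n),\qquad
B_{nk}=\frac1{k^{3/2}}\sum_{j=1}^kU_{jn}\sum_{j=1}^kV_{jn}.
$$

Below, $c$ stands for constants that do not depend on $n,k,s,t$.

**Proposition A.1.** *Let $\varepsilon_n=\mathbb E\|W_n-W_\infty\|_\mu^2$. Then*

- *(a) $\|D_n\|_\mu^2+\mathbb E\|A_{nk}\|_\mu^2=\varepsilon_n$ for every $k$, and $\varepsilon_n\to0$;*
- *(b) $\mathbb E\|B_{nk}\|_\mu^2\le c/k$;*
- *(c) $\|G_k\|_\mu^2\xrightarrow{d}\|Q\|_\mu^2$ as $k\to\infty$, and the limit is a.s. finite.*

**Proof of Theorem 4.1.** The variable $N_n$ is binomial with mean $np_n\to\infty$, so $N_n/(np_n)\xrightarrow{p}1$ and $N_n\xrightarrow{p}\infty$. It is independent of the coupled samples. Conditioning on $N_n$ and applying Proposition A.1 to (A.1) gives

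$$
\sqrt{N_nT_n}=\big\|G_{N_n}+\sqrt{N_n}\,D_n\big\|_\mu+o_p(1),\qquad \|G_{N_n}\|_\mu\xrightarrow{d}\|Q\|_\mu, \tag{A.2}
$$

where $G_0=0$. Under (4.2) we have $\sqrt{N_n}\|D_n\|_\mu\xrightarrow{p}0$, which proves part 2. Without (4.2), divide (A.2) by $\sqrt{N_n}$ to get

$$
\sqrt{T_n}\le\|D_n\|_\mu+o_p(1)\le\sqrt{\varepsilon_n}+o_p(1).
$$

This proves part 1. ∎

**Proof of Proposition A.1.** We have $|e^{isy}-1|^2\le4(1+|y|^\beta)(1\wedge|s|^\beta)$. The moments $\mathbb EY_n^\beta$ are bounded by (2.2), and the $\Psi_n$ lie in a bounded set. Hence, for $1\le n\le\infty$,

$$
\mathbb E|U_n|^2\le\mathbb E|e^{isY_n}-1|^2\le c(1\wedge|s|^\beta),\qquad |V_n|^2\le c(1\wedge|t|^2). \tag{A.3}
$$

In particular, $\mathbb E|W_n|^2\le cw$.

(a) The variables $W_{jn}-W_{j\infty}$ are iid with mean $D_n$. So at each $(s,t)$,

$$
|D_n|^2+\mathbb E|A_{nk}|^2=\mathbb E|W_n-W_\infty|^2.
$$

The right side tends to zero by bounded convergence, and it is at most $cw$. Integrate with respect to $\mu$ and use dominated convergence.

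(b) Expanding the square gives

$$
k^3\,\mathbb E|B_{nk}|^2=\sum_{a,b,a',b'=1}^k\mathbb E\big[U_{an}\overline{U_{bn}}\,V_{a'n}\overline{V_{b'n}}\big].
$$

A term vanishes if some index occurs exactly once, which leaves at most $3k^2$ terms. Each has modulus at most $cw$, by (A.3) and the Cauchy–Schwarz inequality. Integrate with respect to $\mu$.

(c) This follows from the classical iid central limit theorem in Hilbert space, and we include the short argument. Let $(f_m)$ be an orthonormal basis of $L^2(\mu)$. The processes $G_k$, $W_\infty$ and $Q$ share their covariance and symmetry, and their common mean square norm is at most $c\int w\,d\mu<\infty$. By Fubini's theorem, their coordinates in this basis have the same covariances, and the coordinate variances $\lambda_m$ are summable. The coordinates of $Q$ are jointly Gaussian. The central limit theorem in $\mathbb R^M$ therefore gives

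$$
\sum_{m\le M}\langle G_k,f_m\rangle^2\xrightarrow{d}\sum_{m\le M}\langle Q,f_m\rangle^2.
$$

On each side, the omitted terms have total mean $\sum_{m>M}\lambda_m$. Thus, for every bounded $1$-Lipschitz function $g$,

$$
\limsup_{k\to\infty}\big|\mathbb Eg(\|G_k\|_\mu^2)-\mathbb Eg(\|Q\|_\mu^2)\big|\le2\sum_{m>M}\lambda_m.
$$

Let $M\to\infty$. ∎

## Appendix B: Proof of Proposition 4.3

We modify an iid Pareto sequence so that certain rare values persist for a long time. These runs are too rare to violate **(M)**, but they lie far above the threshold.

**Construction.** Let $Z_j,\xi_j$, $j\in\mathbb Z$, be independent, with $\mathbb P(Z_j>x)=x^{-2}$ for $x\ge1$ and $\xi_j$ uniform on $\{(1,0),(0,1)\}$. For $k\ge1$ put $\rho_k=2^{k^2}$ and $a_k=2^k\rho_k$. Choose an interval $I_k\subset(a_k,2a_k]\subset(\rho_k,\rho_{k+1}]$ with

$$
q_k:=\mathbb P(Z_0\in I_k)=k^{-1}4^{-k}a_k^{-2}=k^{-1}16^{-k}\rho_k^{-2}.
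$$

Let $L_j=4^k$ if $Z_j\in I_k$, and $L_j=1$ if $Z_j$ lies in none of these intervals. Write $(Z,L)=(Z_0,L_0)$. All moments of $L$ are finite, and

$$
\mathbb E[L;\,L>1,Z>x]\le\sum_{k:\,2a_k>x}k^{-1}a_k^{-2}=o(x^{-2}), \tag{B.1}
$$

$$
\mathbb E[L^2;\,L>1,Z>\rho_k]=\sum_{m\ge k}m^{-1}\rho_m^{-2}=o(\rho_k^{-2}). \tag{B.2}
$$

Call the index $j$ *active* at the times $j,\dots,j+L_j-1$. Since $\mathbb EL<\infty$, almost surely finitely many indices are active at a time $\tau$, and $\tau$ itself is one of them. Let $J_\tau$ be the active index with the largest $Z_j$, and set $\mathbf X_\tau=Z_{J_\tau}\xi_{J_\tau}$.

This series is stationary. In the Euclidean norm, $R_\tau=Z_{J_\tau}$ and $\Theta_\tau=\xi_{J_\tau}$. These two variables are independent, so $D_n=0$ and (4.2) holds for any thresholds.

**Regular variation and mixing.** Union bounds over the active indices, together with (B.1), give for $x\ge1$ and $h\ge1$

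$$
x^{-2}\le\mathbb P(R_0>x)\le\mathbb E[L;Z>x]\sim x^{-2}, \tag{B.3}
$$

$$
\mathbb P(R_0>x,R_h>x)\le\mathbb E[(L-h)_+;Z>x]+\big(\mathbb E[L;Z>x]\big)^2=o(x^{-2}). \tag{B.4}
$$

The two terms in (B.4) correspond to the exceedances being caused by one index or by two different indices. Thus $\mathbf X_0$ is regularly varying with index $2$, and joint exceedances are negligible. Each vector $(\mathbf X_0,\dots,\mathbf X_h)$ is then regularly varying, with a limit measure carried by the points at which only one of the $h+1$ components is nonzero.

The probability that some $j\le0$ is active at time $h\ge1$ is at most $\mathbb E(L-h)_+$. Outside this event, $(\mathbf X_\tau)_{\tau\ge h}$ agrees with the series built from the indices $j\ge1$ alone, which is independent of $(\mathbf X_\tau)_{\tau\le0}$. Therefore

$$
\alpha_h\le2\,\mathbb E(L-h)_+=O(h^{-\gamma})\quad\text{for every }\gamma>0. \tag{B.5}
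$$

**Condition (M).** Define $k=k(n)$ by $\rho_k^7\le n<\rho_{k+1}^7$, and take $r_n=l_n=\rho_k$. Then $p_n\sim r_n^{-2}$, and $r_n^7\le n\le r_n^8$ for large $n$. This gives $np_n^3\to\infty$ and $l_np_n\to0$. Conditions (i) and (iii) follow from (B.5). Condition (ii) follows from (B.2)–(B.4), since

$$
\frac1{p_n}\sum_{h=1}^{l_n}\mathbb P(R_0>r_n,R_h>r_n)\le\frac{\mathbb E[L^2;L>1,Z>\rho_k]}{p_n}+O(l_np_n)\to0.
$$

**The statistic as a sum with random signs.** Let $\hat\varphi$ be the empirical characteristic function of the radii $R_\tau/r_n$ of the exceedances. Let $m_j$ count the times $1\le\tau\le n$ with $J_\tau=j$ and $R_\tau>r_n$. Write

$$
e^{it^T\xi_j}=\tfrac12(e^{it_1}+e^{it_2})+\sigma_jb(t),\qquad b(t)=\tfrac12(e^{it_1}-e^{it_2}),
$$

where the $\sigma_j$ are iid symmetric signs, independent of $\mathcal Z=(Z_j)_{j\in\mathbb Z}$. The first summand cancels in $C_n$, so

$$
N_nT_n=\Big\|\sum_j\sigma_jv_j\Big\|_\mu^2,\qquad v_j(s,t)=\frac{m_j}{\sqrt{N_n}}\big(e^{isZ_j/r_n}-\hat\varphi(s)\big)b(t).
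$$

The sum is finite, and the $v_j$ depend only on $\mathcal Z$. (Set $v_j=0$ if $N_n=0$.) Given $\mathcal Z$, the variable $N_nT_n$ has mean $\Sigma_n=\sum_j\|v_j\|_\mu^2$ and second moment

$$
\Sigma_n^2+2\sum_{j\ne j'}\langle v_j,v_{j'}\rangle^2\le3\Sigma_n^2.
$$

The Paley–Zygmund inequality states that $\mathbb P(\zeta\ge\mathbb E\zeta/2)\ge(\mathbb E\zeta)^2/(4\mathbb E\zeta^2)$ for $\zeta\ge0$. Applied conditionally, it gives $\mathbb P(N_nT_n\ge\Sigma_n/2)\ge1/12$. It remains to prove that $\Sigma_n\xrightarrow{p}\infty$.

**Divergence of $\Sigma_n$.** The count $N_n$ is at least the binomial variable $\#\{1\le\tau\le n:Z_\tau>r_n\}$. By (B.3), their difference has mean $o(np_n)$. Hence $N_n/(np_n)\xrightarrow{p}1$.

By (2.2) and Markov's inequality, the average of $R_\tau/r_n$ over the exceedances is then $O_p(1)$. It follows that

$$
\sup_{|s|\le2^{1-k}}|\hat\varphi(s)-1|\xrightarrow{p}0.
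$$

If $Z_j\in I_k$ and $2^{-k}\le s\le2^{1-k}$, then $sZ_j/r_n\in[1,4]$, so $|e^{isZ_j/r_n}-1|\ge2\sin(1/2)>0.9$. This range of $s$ has mass $2^{k-1}$ under $s^{-2}ds$. Thus there is a constant $c_0>0$ such that, with probability tending to one,

$$
\|v_j\|_\mu^2\ge c_0\,\frac{2^km_j^2}{np_n}\qquad\text{for all }j\text{ with }Z_j\in I_k. \tag{B.6}
$$

The number of $j\in[1,n/2]$ with $Z_j\in I_k$ is binomial, with mean asymptotic to $nq_k/2\to\infty$. Such an index has $m_j=4^k$ unless another index $j'$ with $Z_{j'}>a_k$ is active during its run. By (B.3), this has conditional probability at most $4^k\,\mathbb E[L;Z>a_k]\to0$. By Markov's inequality, only $o_p(nq_k)$ indices are affected. So, with probability tending to one, at least $nq_k/4$ indices have $Z_j\in I_k$ and $m_j=4^k$. Then (B.6) yields

$$
\Sigma_n\ge\frac{nq_k}{4}\cdot c_0\,\frac{2^k16^k}{np_n}\sim\frac{c_0}{4}\cdot\frac{2^k}{k}\to\infty.
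$$

Consequently $\liminf_n\mathbb P(N_nT_n>K)\ge1/12$ for every $K$, and $N_nT_n$ is not tight. ∎
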